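# No Tame Pointwise Cost Function Computes Nonlinear Canonical Variates Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear canonical correlation analysis seeks the most correlated functions of two random variables. These functions can be computed from a quartic cost function, but each term of that cost compares two independent observations. This paper asks whether one observation per term can suffice. We work on finite alphabets and allow any finite sequence of minimizations with tame (o-minimal) costs, which need not be convex or smooth. First, we show that a procedure with a bounded number of steps and of parameters per symbol, if it determines the maximal correlation exactly, also determines one marginal distribution up to boundedly many degrees of freedom. This holds for almost every distribution of full support on alphabets of comparable size. Second, we consider costs that evaluate the learned functions only at the observed pair. For every embedding dimension, number of shared parameters and number of steps, we give a finite support on which no such procedure computes the maximal correlation or the first canonical variate exactly.

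**Keywords:** Nonlinear canonical correlation analysis, maximal correlation, unconstrained cost functions, negative pairs, property elicitation

## 1 Introduction

Canonical correlation analysis (CCA) finds the most correlated linear combinations of two sets of variables [2]. Nonlinear CCA allows arbitrary functions instead, and its optimal value is the maximal correlation [3].

The nonlinear problem underlies optimal transformations in regression [4], deep CCA [5], and spectral accounts of self-supervised learning [7]. In the last two settings, networks are trained on a stream of pairs. The most convenient cost for such training would be an average in which each term involves one observed pair.

The known exact cost functions are not of this kind. The deep CCA objective does not decouple over observations [6]. The quartic cost from which the dynamical systems of [1] are derived is quadratic in the covariances, so each of its terms needs two observations. The same is true of the costs in [7], [8], where the second observation supplies a "negative pair". Particular costs without negative pairs are known to collapse when minimized [9]. This leaves open whether some other design, perhaps with decoders, auxiliary networks or several training stages, can do without them.

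We prove two results for tame costs on finite alphabets.

* A small procedure that determines the maximal correlation from one observation per term must essentially learn a marginal distribution (Theorem 2).
* If each term evaluates the learned functions only at the observed pair, then no finite procedure is exact for all distributions, however many auxiliary functions it learns (Theorem 3).

By comparison, the quartic cost of [1] succeeds with two functions of each variable.

The closest earlier work is on property elicitation. Minimizers of expected losses have convex level sets [10], and this yields lower bounds on the number of real parameters needed to recover a statistic [11], [12]. Recently, an unbounded gap between estimating equations and losses was proved for central moments [13]. Losses of several observations can need far fewer parameters [14]. These results count parameters, whereas our unknowns are functions, with as many values as there are symbols. Level sets alone give no obstruction here, since the canonical variates solve one linear equation in the distribution for each symbol.

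Our starting point is the symmetry of second derivatives, used in Osband's principle [10], [15]. We apply it repeatedly, in the manner of the Frobenius integrability theorem. To our knowledge, the resulting identity (Theorem 7) and Theorems 2 and 3 are new.

Throughout, $x^T$ is the transpose of $x$, $\mathbf 1$ is a vector of ones, and $\|\cdot\|$ is the Frobenius norm. The submatrix of $\Gamma$ with rows in $S$ and columns in $T$ is $\Gamma_{ST}$.

## 2 Formulations of the Nonlinear CCA Problem

Let $U,V$ be finite alphabets of sizes $m,n$, and put $N=m+n$. Fix a support $\mathcal S\subset U\times V$ that uses every symbol. Let $\mathbb R^{\mathcal S}$ be the space of $m\times n$ matrices vanishing outside $\mathcal S$. For $\Delta\in\mathbb R^{\mathcal S}$ define $B(\Delta)=\operatorname{diag}(\Delta\mathbf 1)$, $C(\Delta)=\operatorname{diag}(\Delta^T\mathbf 1)$, and

$$
\mathcal A(\Delta)=\begin{bmatrix}0&\Delta\\ \Delta^T&0\end{bmatrix},\qquad
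\mathcal B(\Delta)=\begin{bmatrix}B(\Delta)&0\\0&C(\Delta)\end{bmatrix}.
$$

A matrix $P\in\mathbb R^{\mathcal S}$ that is positive on $\mathcal S$ represents a distribution after normalization. Rescaling $P$ changes neither the eigenvalue problem nor the minimizers below, so the proofs use unnormalized matrices.

The largest eigenvalue of

$$
\mathcal A(P)z=\lambda\,\mathcal B(P)z \tag{1}
$$

is $1$, with eigenvector $\mathbf 1$. The second largest is the maximal correlation $\sigma=\sigma(P)$. Its eigenvector $z=(f,g)$ consists of the first canonical variates $f:U\to\mathbb R$ and $g:V\to\mathbb R$. Put

$$
M(\Delta)=\sigma\mathcal B(\Delta)-\mathcal A(\Delta),\qquad \xi_h(\Delta)=h^TM(\Delta)z\quad(h\in\mathbb R^N). \tag{2}
$$

Both depend on $P$ through $\sigma$ and $z$. We call $P$ *regular* if $\sigma$ is a simple eigenvalue, $0<\sigma<1$, and the functional $\xi_h$ is nonzero for every $h\ne0$. The regular matrices form an open set, on which $\sigma$ and a locally normalized $z$ are analytic.

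**Remark 1:** If $\mathcal S=U\times V$ and $m,n\ge3$, the regular matrices are dense. Indeed, keep the marginals fixed and perturb the singular values and vectors of $B^{-1/2}PC^{-1/2}$ other than the first. We can thus arrange that $\sigma\in(0,1)$ is simple and that $f$ takes at least three values.

For $h=(\alpha,\beta)$, the equation $\xi_h=0$ means

$$
\alpha_u(\sigma f_u-g_v)+\beta_v(\sigma g_v-f_u)=0\qquad\text{for }(u,v)\in\mathcal S. \tag{3}
$$

Since $f$ and $g$ are nonconstant, taking differences in both $u$ and $v$ gives $\alpha=cf+a$ and $\beta=-cg+b$ for scalars $a,b,c$. Then (3) becomes

$$
c\sigma(f_u^2-g_v^2)+(a\sigma-b)f_u+(b\sigma-a)g_v=0.
$$

As a polynomial in $f_u$, the left side has three roots. Hence $c=0$, $b=a\sigma$ and $a=b\sigma$, so $h=0$.

We now specify the procedures. Fix an o-minimal expansion of the real field, and call its definable sets and maps *tame*. One such expansion contains every finite expression built from arithmetic, comparisons, maxima, exponentials and logarithms [17]. The usual losses and network layers are therefore tame.

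A *one-sample scheme* with $s$ steps consists of tame sets $\Theta_j\subset\mathbb R^{k_j}$ and real losses $\ell_j(\theta_1,\dots,\theta_j;u,v)$ that are tame for each $(u,v)$. Its *size* is $k=\sum_j k_j$. A *run* at $P$ is a sequence $\theta=(\theta_1,\dots,\theta_s)$ such that

$$
\theta_j\in\operatorname*{argmin}_{\vartheta\in\Theta_j}\ \sum_{u,v}P_{uv}\,\ell_j(\theta_1,\dots,\theta_{j-1},\vartheta;u,v),\qquad j=1,\dots,s. \tag{4}
$$

The scheme is *defined* at $P$ if each minimum is attained, whichever earlier minimizers were chosen. It *determines $\sigma$* on a set $\Omega$ if it is defined on $\Omega$ and any two members of $\Omega$ with a common run have the same $\sigma$. No restriction is placed on how $\sigma$ is read from the run.

**Remark 2:** A single cost function is the case $s=1$. Several steps allow a cascade, as in the triangular system of [1], or finitely many rounds of training against a frozen earlier model. Taking the $\Theta_j$ to be small neighborhoods also covers nondegenerate local minimizers.

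**Remark 3:** A scheme that finds the variates determines $\sigma$ after one more step. Suppose its parameters include functions $x:U\to\mathbb R^d$ and $y:V\to\mathbb R^d$. Suppose also that in every run $f$ and $g$ are affine combinations of the coordinates of $x$ and $y$, respectively. Put $w=(1,x(u),y(v))$ and append the loss $\|\Sigma-ww^T\|^2$, whose parameter $\Sigma$ has $(2d+1)^2$ entries. Its minimizer is the second moment matrix of $w$. This matrix determines the largest correlation between combinations of $x$ and of $y$, which is $\sigma$.

## 3 Unconstrained Cost Functions

### 3.1 A Quartic Cost Function

For $x\in\mathbb R^{m\times2}$ and $y\in\mathbb R^{n\times2}$, the cost of [1] takes the form

$$
F(x,y)=\operatorname{tr}\{x^TPy-\tfrac14(x^TBx)^2-\tfrac14(y^TCy)^2\}, \tag{5}
$$

where $P$ is normalized, $B=B(P)$ and $C=C(P)$. It is the expectation of

$$
x(u)^Ty(v)-\tfrac14\big(x(u)^Tx(u')\big)^2-\tfrac14\big(y(v)^Ty(v')\big)^2
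$$

over two independent observations $(u,v)$ and $(u',v')$. We recall a known fact for comparison; see [1], [7], [8].

**Proposition 1.** If $P$ is regular, then at every maximizer of (5) the columns of $x$ span $\{\mathbf 1,f\}$ and those of $y$ span $\{\mathbf 1,g\}$.

**Proof:** With $X=B^{1/2}x$, $Y=C^{1/2}y$ and $K=B^{-1/2}PC^{-1/2}$,

$$
F=\tfrac12\|K\|^2-\tfrac12\|K-XY^T\|^2-\tfrac14\|X^TX-Y^TY\|^2 .
$$

By the Eckart–Young theorem, the maximizers are the factorizations of the rank two truncation of $K$ with $X^TX=Y^TY$. ∎

### 3.2 The Use of One Observation

**Example:** One observation per term is enough if a marginal is learned first. Use the losses

$$
\ell_1=\sum_{v'}\pi_{v'}-\log\pi_v,\qquad
\ell_2=-2x_u\Big(y_v-\sum_{v'}\pi_{v'}y_{v'}\Big)+x_u^2\sum_{v'}\pi_{v'}y_{v'}^2 .
$$

The first step, over positive $\pi\in\mathbb R^n$, returns the marginal of $v$. The second, over $x\in\mathbb R^m$ and $y\in\mathbb R^n$, is a rank one approximation of $K$ with its first singular component removed. For regular $P$ it returns nonzero multiples of $f$ and $g$. The size is $m+2n$, and Remark 3 adds nine parameters to obtain $\sigma$.

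The next result shows that a small scheme cannot avoid learning a marginal. Put

$$
\rho(k,s)=\frac{6k+15(s+2)^3m}{n}.
$$

**Theorem 2.** Let $\mathcal S=U\times V$ and $m\ge n\ge3$. Suppose that a one-sample scheme of size $k$ with $s$ steps determines $\sigma$ on an open set $\Omega$ of distributions. Then almost every $P\in\Omega$ has a run $\theta$ with the following property. For one of the two variables, the marginals of all distributions having the run $\theta$ lie in an affine space of dimension at most $\rho(k,s)$.

If instead the scheme is defined on $\Omega$ and finds the variates in the sense of Remark 3, the same holds with the bound $\rho(k+c_0,s+1)+c_0$, where $c_0=(2d+1)^2$.

For example, let $m=n$ and $k\le c_1n$. Of the $n-1$ degrees of freedom of the marginal, at most $6c_1+15(s+2)^3$ remain undetermined, however large $n$ is.

**Proof:** Apply Theorem 7 (see Appendix) to any nonempty open set of regular matrices whose normalizations lie in $\Omega$. It gives a point $P_0$, a run, and subspaces $L^*\subset L_s$. With $e=(s+2)^3$, it also gives the identity

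$$
\mathcal B(\Delta)-\Gamma^TM(\Delta)-M(\Delta)\Gamma=Q\Psi(\Delta)^T+\Psi(\Delta)Q^T,\qquad \Delta\in L^*. \tag{6}
$$

Here $\Gamma$ and $Q$ are fixed, $\Psi$ is linear, and $Q$ has at most $e$ columns. The codimension of $L^*$ is at most $k+3$.

Consider the $\Delta\in L^*$ with $\mathcal B(\Delta)=0$ and $\Psi(\Delta)=0$. They form a subspace of $\mathbb R^{m\times n}$ of codimension at most

$$
c=k+3+(e+1)N.
$$

For these $\Delta$, the blocks of (6) read

$$
\Gamma_{UU}^T\Delta+\Delta\Gamma_{VV}=0,\qquad
\Delta\Gamma_{VU}+\Gamma_{VU}^T\Delta^T=0,\qquad
\Delta^T\Gamma_{UV}+\Gamma_{UV}^T\Delta=0. \tag{7}
$$

Thus each of these three linear maps of $\Delta$ has rank at most $c$. If $\Gamma_{VU}$ has rank $r$, the second map has rank $mr-r(r-1)/2\ge mr/2$. Hence $\operatorname{rank}\Gamma_{VU}\le2c/m$, and likewise $\operatorname{rank}\Gamma_{UV}\le2c/n$.

Suppose that $3c<mn$. Proposition 6 gives $\gamma\in\mathbb C$ with

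$$
\operatorname{rank}(\Gamma_{UU}-\gamma I)\le c/n,\qquad \operatorname{rank}(\Gamma_{VV}+\gamma I)\le c/m.
$$

Now take any $\Delta\in L^*$. The two diagonal blocks of (6) show that both

$$
(1-2\sigma\gamma)B(\Delta)\qquad\text{and}\qquad(1+2\sigma\gamma)C(\Delta)
$$

have rank at most $6c/n+2e$. The two scalar factors cannot both vanish. So for one of the variables, the marginal of every $\Delta\in L^*$ has at most $6c/n+2e$ nonzero entries. If $3c\ge mn$, this conclusion is trivial.

A space of vectors of dimension $r$ contains a vector with at least $r$ nonzero entries. Since $L^*$ has codimension at most three in $L_s$, the marginals of the elements of $L_s$ form a space of dimension at most

$$
6c/n+2e+3\le\frac{6k+(14e+21)m}{n}\le\rho(k,s).
$$

By Theorem 7(a), every distribution with the given run lies in $P_0+L_s$. Hence $P_0$ has the required property.

By Remark 1, the distributions with this property are dense in $\Omega$. They form a tame set, and the boundary of a tame set has measure zero. This proves the first assertion.

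For the second, append the step of Remark 3. The argument above bounds the marginals of $L_{s+1}$, which has codimension at most $c_0$ in $L_s$. Now use Theorem 7(a) for the first $s$ steps. ∎

### 3.3 Pointwise Cost Functions

The losses in the Example sum over the whole alphabet, which is not feasible when the symbols are images or sentences. Call a one-sample scheme *pointwise* if it has the following two properties.

1. The parameter $\theta_j$ consists of functions $x_j:U\to\mathbb R^{d_j}$ and $y_j:V\to\mathbb R^{d_j}$ and a shared vector $\omega_j\in\mathbb R^{q_j}$. The set $\Theta_j$ is a product of tame sets, one for each $x_j(u)$, each $y_j(v)$, and $\omega_j$.
2. The loss $\ell_j$ at $(u,v)$ depends on the parameters only through $x_i(u)$, $y_i(v)$ and $\omega_i$ for $i\le j$.

The dependence on $(u,v)$ itself is arbitrary, so reconstruction errors are included. We call $d=\sum_j d_j$ the embedding dimension, put $q=\sum_j q_j$, and write $x=(x_1,\dots,x_s)$.

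For a positive integer $\kappa$, let $U=U_0\cup U_1$ and $V=V_0\cup V_1$ be disjoint unions with

$$
|U_0|=|V_0|=p=16\kappa,\qquad |U_1|=|V_1|=l=2\kappa p,
$$

and put

$$
\mathcal S_\kappa=(U_1\times V_0)\cup(U_0\times V_0)\cup(U_0\times V_1).
$$

**Theorem 3.** The regular distributions with support $\mathcal S_\kappa$ form a nonempty open set. Consider any pointwise scheme on this support with $s$ steps, embedding dimension $d$ and $q$ shared parameters.

(a) If $\kappa\ge d+q+(s+2)^3+3$, the scheme determines $\sigma$ on no nonempty open set of regular distributions.

(b) If $\kappa\ge 2d+q+(2d+1)^2+(s+4)^3+3$, then at almost every regular distribution at which the scheme is defined, it has a run in which $f$ is not an affine combination of the coordinates of $x$.

**Proof:** We first exhibit a regular matrix. On $U_0\times V_0$ take a distribution as constructed in Remark 1, with marginals $\mu,\nu$ and maximal correlation $\sigma_0$. Choose $0<\varepsilon<\sigma_0$. Set $P_{uv}=\varepsilon\nu_v/l$ on $U_1\times V_0$ and $P_{uv}=\varepsilon\mu_u/l$ on $U_0\times V_1$.

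The eigenvectors of (1) then fall into three groups.

* The centered eigenvectors on $U_0\cup V_0$, extended by zero, have their eigenvalues divided by $1+\varepsilon$.
* Centered vectors on $U_1$ or on $V_1$ have eigenvalue zero.
* Vectors that are constant on each of the four sets give the eigenvalues $\pm1$ and $\pm\varepsilon/(1+\varepsilon)$.

Thus $\sigma=\sigma_0/(1+\varepsilon)$ is simple. If $\xi_h=0$, the calculation in Remark 1 gives $h=0$ on $U_0\cup V_0$. Equation (3) then gives $h=0$ on $U_1\cup V_1$. Hence $P$ is regular.

(a) Suppose the contrary. Theorem 7 gives $P_0$, $L^*$ and the identity (6), with $e=(s+2)^3$.

Let $S\times T$ be one of the three rectangles of $\mathcal S_\kappa$. On this rectangle, the losses of step $j$ involve only $d_j(|S|+|T|)+q_j$ coordinates of $\theta_j$. By Theorem 7(b), applied at each step, membership in $L^*$ imposes at most $d(|S|+|T|)+q+3$ linear conditions on a matrix $\Delta$ supported on $S\times T$.

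Require also that $\mathcal B(\Delta)=0$ and that the rows of $\Psi(\Delta)$ indexed by $S\cup T$ vanish. The total number of conditions is at most

$$
(d+e+1)(|S|+|T|)+q+3\le\kappa(|S|+|T|)\le |S||T|/8 .
$$

For such $\Delta$, the $(S,T)$ block of (6) is $\Gamma_{SS}^T\Delta+\Delta\Gamma_{TT}=0$. Proposition 6 gives a scalar $\gamma$ with

$$
\operatorname{rank}(\Gamma_{SS}-\gamma I)\le|S|/8,\qquad \operatorname{rank}(\Gamma_{TT}+\gamma I)\le|T|/8. \tag{8}
$$

Either inequality determines $\gamma$, because a matrix cannot have two eigenspaces that each exceed half the dimension. Consecutive rectangles share $V_0$ or $U_0$. Hence the same $\gamma$ serves all three.

Next let $W$ be the $l$-dimensional space of matrices $\operatorname{diag}(\tau)P_0$ with $\tau$ supported on $U_1$. Near $P_0$, moving along $W$ multiplies the rows in $U_1$ by positive numbers. So in any minimizer of step $j$ at such a point, and for each $u\in U_1$, the vector $x_j(u)$ minimizes

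$$
\sum_{v\in V_0}(P_0)_{uv}\,\ell_j(\,\cdot\,;u,v) \tag{9}
$$

with the other parameters held fixed. The minimum of (9) is a tame function of $\omega_j$ and the values of $y_j$ on $V_0$, that is, of $d_jp+q_j$ variables. These minima, for $u\in U_1$, determine the restriction of the loss functional to $W$. Theorem 7(b) therefore gives

$$
\dim(W\cap L^*)\ge l-dp-q-3\ge\kappa p .
$$

So there is $\Delta\in W\cap L^*$ for which $D=B(\Delta)_{U_1U_1}$ has rank at least $\kappa p$. Also $\operatorname{rank}\Delta\le p$. By (8), the $(U_1,U_1)$ block of (6) yields

$$
\operatorname{rank}\big((1-2\sigma\gamma)D\big)\le l/4+2p+2e<\kappa p ,
$$

where we used $\kappa\ge30$ and $e\le p$. Hence $2\sigma\gamma=1$.

The same argument for the columns in $V_1$ gives $2\sigma\gamma=-1$, a contradiction.

(b) Consider the regular distributions at which the scheme is defined and every run represents $f$. They form a tame set. If this set has positive measure, it contains a nonempty open set.

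Append the pointwise step with loss $\|x(u)-y_{s+1}(v)\|^2$, where $y_{s+1}:V\to\mathbb R^d$. It returns $y_{s+1}(v)=\mathbb E[x(u)\mid v]$. Since $\mathbb E[f(u)\mid v]=\sigma g(v)$, the variate $g$ is an affine combination of the coordinates of $y_{s+1}$. Now append the step of Remark 3.

The resulting scheme is pointwise and determines $\sigma$ on the open set. It has $s+2$ steps, embedding dimension $2d$ and $q+(2d+1)^2$ shared parameters. This contradicts (a). ∎

## 4 Conclusion

The second observation in the quartic cost cannot be replaced by auxiliary functions or by finitely many training stages. Among tame one-sample schemes, the pointwise ones cannot be exact for all distributions. The small exact ones on full supports of comparable sides learn almost all of a marginal.

These results concern exact solutions obtained by finitely many minimizations. They do not exclude approximation: alternating conditional expectations [4] consists of pointwise steps and converges in the limit. They also do not cover min-max formulations or non-gradient dynamics. Finally, Theorem 3 uses a support with one empty block, and we do not know whether it holds for full supports.

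## 5 Appendix

We use four standard facts about tame sets [16], [17].

* Sets defined from tame sets by first-order formulas are tame.
* A tame function on a ball is $C^4$ on a dense open subset.
* A tame image in $\mathbb R^r$ of a subset of $\mathbb R^c$ has empty interior if $r>c$.
* The boundary of a tame set has measure zero.

### 5.1 Gradient and Hessian of the Minimum Cost

**Lemma 4.** Let $O$ be a nonempty open subset of an affine space. Let $R(\vartheta,P)$ be tame and affine in $P$, and suppose that $G(P)=\min_\vartheta R(\vartheta,P)$ is attained on $O$. Then, on some ball in $O$, the function $G$ is concave and $C^4$, and $D^2G$ has constant rank. For $P$ in this ball put $L(P)=\ker D^2G(P)$.

(a) Every minimizer at $P$ is a minimizer at all nearby points of $P+L(P)$, and $L$ is constant on these points.

(b) Let $W$ be a space of directions. Suppose that the linear parts of $R(\vartheta,\cdot)$ restricted to $W$, for the minimizers $\vartheta$ at nearby points of $P+W$, lie in the image of a tame map of $c$ variables. Then $W\cap L(P)$ has codimension at most $c$ in $W$.

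**Proof:** On any ball in $O$, the function $G$ is tame and concave. Choose a smaller ball on which it is $C^4$, and within it one on which the rank of $D^2G$ is maximal. If $\vartheta$ is a minimizer at $P$, then $R(\vartheta,\cdot)$ is the tangent affine function of $G$ at $P$.

The set where this affine function equals $G$ is convex, and it is the level set of $DG$ through $P$. By the constant rank theorem it is a manifold with tangent spaces $L(\cdot)$. It is therefore open in $P+L(P)$, which proves (a).

If $D^2G(P)$ restricted to $W$ has rank $r$, the restricted gradients at nearby points of $P+W$ have a projection with nonempty interior in $\mathbb R^r$. Hence $r\le c$. As $D^2G(P)$ is semidefinite, the kernel of its restriction is $W\cap L(P)$. ∎

Call a $C^1$ field $\xi$ of linear functionals *admissible* if $\xi(P)$ vanishes on $L(P)$ for every $P$. A direction $a$ is *dual* to $\xi$ at $P$ if $D^2G(P)(a,\cdot)=\xi(P)$. Such a direction exists for each admissible field. We write $\partial_a$ for the derivative along $a$.

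**Lemma 5.** If $a,b$ are dual at $P$ to admissible fields $\xi,\eta$, then

$$
(\partial_b\xi)(\Delta)=(\partial_a\eta)(\Delta)\qquad\text{for }\Delta\in L(P).
$$

In particular, $(\partial_b\xi)(\Delta)=0$ when $b,\Delta\in L(P)$.

**Proof:** Extend $\Delta$ to a $C^1$ section of $L$. Differentiate $\xi(\Delta)=0$ and $D^2G(a,\Delta)=0$ along $b$, keeping $a$ constant. Subtracting gives $(\partial_b\xi)(\Delta)=D^3G(a,b,\Delta)$, which is symmetric in $a$ and $b$. For the last assertion take $\eta=0$. ∎

### 5.2 The Matrix Identity

**Proposition 6.** Suppose that the map $\Delta\mapsto X\Delta+\Delta Y$ on $m\times n$ matrices has rank at most $c<mn/3$. Then there is $\gamma\in\mathbb C$ with $\operatorname{rank}(X-\gamma I)\le c/n$ and $\operatorname{rank}(Y+\gamma I)\le c/m$.

**Proof:** Triangularize $Y$ over $\mathbb C$. The map becomes block triangular, with $n$ diagonal blocks of the form $X+\lambda I$. Their ranks sum to at most $c$, so $\operatorname{rank}(X-\gamma I)\le c/n$ for some $\gamma$. Similarly, $\operatorname{rank}(Y-\gamma'I)\le c/m$ for some $\gamma'$. Multiplication by $\gamma+\gamma'$ then has rank at most $3c<mn$, so $\gamma'=-\gamma$. ∎

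**Theorem 7.** Suppose that a one-sample scheme with $s$ steps determines $\sigma$ on a nonempty open set $\Omega$ of regular matrices. Then there are a point $P_0\in\Omega$, a run $\theta$ at $P_0$, and subspaces

$$
\mathbb R^{\mathcal S}=L_0\supset L_1\supset\dots\supset L_s\supset L^*
$$

with the following properties.

(a) If $\theta_1,\dots,\theta_j$ also satisfy (4) at $P$, then $P-P_0\in L_j$.

(b) Lemma 4(b) holds at $P_0$ for the cost of step $j$, with $\theta_1,\dots,\theta_{j-1}$ fixed, for every $W\subset L_{j-1}$ and with $L(P_0)=L_j$. In particular, $L_j$ has codimension at most $k_j$ in $L_{j-1}$.

(c) The codimension of $L^*$ in $L_s$ is at most three. With $M$ formed at $P_0$, identity (6) holds for some $N\times N$ matrix $\Gamma$, some matrix $Q$ with at most $(s+2)^3$ columns, and some linear map $\Psi$.

**Proof:** For a scalar or vector function of $P$, a subscript $a$ denotes its derivative along $a$. Differentiating (1) gives

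$$
M(a)z+\sigma_a\mathcal B(P)z+M(P)z_a=0,\qquad\text{so}\qquad \xi_z(a)=-\sigma_a\,z^T\mathcal B(P)z. \tag{10}
$$

Once $z$ is normalized, the vector $M(a)z$ thus determines $\sigma_a$ and $z_a$. For a vector field $h$ and a fixed $\Delta$,

$$
(\partial_a\xi_h)(\Delta)=h^T\big(M(\Delta)z_a+\sigma_a\mathcal B(\Delta)z\big)+h_a^TM(\Delta)z. \tag{11}
$$

*Step 1: the subspaces $L_j$.* Start with $\Omega_0=\Omega$. Suppose that $\Omega_{j-1}$ is open in an affine space with direction space $L_{j-1}$, and that $\theta_1,\dots,\theta_{j-1}$ satisfy (4) throughout it. Lemma 4, applied to step $j$, gives a ball $O_j\subset\Omega_{j-1}$, a function $G_j$, and kernels $L_j(P)\subset L_{j-1}$. Put

$$
H_j(P)=\{h\in\mathbb R^N:\ \xi_h=0\text{ on }L_j(P)\}.
$$

Shrink $O_j$ so that $H_j(P)$ has constant dimension. Shrink it again so that $D\sigma$ vanishes on $L_j(P)$ either for all $P\in O_j$ or for none. Both $L_j(P)$ and $H_j(P)$ are then $C^2$ bundles.

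Choose a point of $O_j$ and a minimizer $\theta_j$ there. Let $L_j$ be the kernel at that point, and let $\Omega_j\subset O_j$ be a small ball in the affine set given by Lemma 4(a). After $s$ steps choose $P_0\in\Omega_s$. This gives (b).

For (a), suppose inductively that $P-P_0\in L_{j-1}$. Since $\theta_j$ is a minimizer on the segment from $P_0$ to $P$, the function $G_j$ is affine on its initial part. Semidefiniteness gives $P-P_0\in L_j$.

By hypothesis, $\sigma$ is constant on $\Omega_s$. Let $t$ be the first index for which $D\sigma$ vanishes on $L_t(P)$. Regularity and (10) show that $t\ge1$. From now on we work near $P_0$, and write $H_j=H_j(P_0)$ and $M_0=M(P_0)$. Regularity gives $H_0=0$.

*Step 2: a direction that changes $\sigma$.* By (10), the field $\xi_z$ is admissible for $G_t$ and nonzero on $L_{t-1}$. Choose a $C^2$ field of dual directions, using the pseudoinverse of the Hessian. Since the Hessian is semidefinite, $\xi_z$ is nonzero on this field. We may therefore rescale it to a field $a^*$ with

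$$
D^2G_t(a^*,\cdot)=c\,\xi_z,\qquad c\ne0,\qquad \sigma_{a^*}=1.
$$

At $P_0$, let $E=\{h:\xi_h(a^*)=0\}$. This hyperplane does not contain $z$. Normalize $z(P)$ by requiring $z(P)-z(P_0)\in E$, and put $E_j=H_j\cap E$.

For $j<t$ we have $a^*(P_0)\in L_j$, so $H_j=E_j$. Also $H_t=E_t\oplus\mathbb Rz$. Since $\sigma$ is simple and second largest, the form $M_0$ is nondegenerate on $E$ and has exactly one negative direction there.

*Step 3: further admissible fields.* We claim that for $1\le j\le t$ and $h\in E_j$ there is a field, admissible for $G_j$ near $P_0$, of the form

$$
\eta_h(\Delta)=h^T\big(M(\Delta)z^*+\mathcal B(\Delta)z\big)+r^TM(\Delta)z. \tag{12}
$$

Here $h$ has been extended to a field, and $h,r,z^*$ are $C^1$. The field $z^*$ does not depend on $h$, and its value at $P_0$ is $z_{a^*}$ for every $j$.

If $j<t$, extend $a^*(P_0)$ to a $C^2$ section of $L_j(P)$ with $\sigma_{a^*}=1$. Extend $h$ to a $C^2$ section of $H_j(P)$. By Lemma 5, the field $\partial_{a^*}\xi_h$ is admissible. By (11) it has the form (12), with $z^*=z_{a^*}$.

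If $j=t$, extend $h$ to a $C^2$ section of $H_t(P)$ with $\xi_h(a^*)=0$. Let $a$ be a $C^2$ field dual to $\xi_h$. Then $c\,\xi_z(a)=\xi_h(a^*)=0$, so $\sigma_a=0$. Lemma 5 gives, for $\Delta\in L_t(P)$,

$$
(\partial_{a^*}\xi_h)(\Delta)=c\,(\partial_a\xi_z)(\Delta)=2c\,z_a^TM(\Delta)z.
$$

Thus (12) is admissible with $z^*=z_{a^*}$ and $r=h_{a^*}-2cz_a$. This proves the claim.

All choices here and below can be made linear in the given vectors, by making them on a basis.

*Step 4: the subspace $L^*$.* At $P_0$ define

$$
L^*=\{\Delta\in L_s:\ M(\Delta)z=0,\ \ M(\Delta)z^*+\mathcal B(\Delta)z=0\}.
$$

For $a\in L_t$, the eigenvalue is constant on a segment through $P_0$ in the direction $a$. Differentiating (1) twice along this segment gives

$$
M(a)z=-M_0z_a,\qquad 2M(a)z_a+M_0z_{aa}=0.
$$

Multiplying the second equation by $z^T$ yields $z_a^TM_0z_a=0$. A nondegenerate form with one negative direction cannot vanish on a plane. Hence the vectors $z_a$, for $a\in L_t$, span at most a line, and so do the vectors $M(a)z$. It follows that $\dim H_t\ge N-1$ and $\dim E_t\ge N-2$.

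The first equation defining $L^*$ therefore imposes at most one condition. Given that equation, (12) shows that $M(\Delta)z^*+\mathcal B(\Delta)z$ is orthogonal to $E_t$. So the second equation imposes at most two more conditions.

For $\Delta\in L^*$, formula (11) at $P_0$ reduces to

$$
(\partial_a\xi_h)(\Delta)=h^TM(\Delta)(z_a-\sigma_az^*). \tag{13}
$$

*Step 5: the identity for one step.* For $0\le j\le t$, let $Z_j$ be the $M_0$-orthogonal complement of $E_j$ in $E$. If $w\in Z_j$, then $M_0w$ is orthogonal to $H_j$. By the definition of $H_j$, we have $M(a)z=-M_0w$ for some $a\in L_j$. Equation (10) gives $\sigma_a=0$ and $z_a=w$. Lemma 5 and (13) now imply

$$
h^TM(\Delta)w=0\qquad(h\in E_j,\ w\in Z_j,\ \Delta\in L^*). \tag{14}
$$

Fix $j\ge1$. We will use the following observation twice. Any $a\in L_{j-1}$ can be replaced, without changing $M(a)z$, by a direction dual to $\xi_{h'}$ for some $h'\in H_j$. To see this, maximize the negative semidefinite form $D^2G_j$ over the directions with the same value of $M(a)z$. The Lagrange condition at a maximizer is $D^2G_j(a,\cdot)=\xi_{h'}$ on $L_{j-1}$. The left side vanishes on $L_j$, so $h'\in H_j$. We extend $h'$ to a section of $H_j(P)$.

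Let $h\in E_j$, $w\in Z_{j-1}$ and $\Delta\in L^*$. Choose three directions in $L_{j-1}$, none depending on $\Delta$:

* $a$, dual to some $\xi_{h'}$, with $\sigma_a=0$ and $z_a=w$;
* $b$, dual to $\eta_h$;
* $b'$, dual to some $\xi_{h''}$, with $M(b')z=M(b)z$.

Two applications of Lemma 5, together with (13), give

$$
(\partial_a\eta_h)(\Delta)=(\partial_b\xi_{h'})(\Delta)=(\partial_{b'}\xi_{h'})(\Delta)=(\partial_a\xi_{h''})(\Delta)=h''^TM(\Delta)w.
$$

On the other hand, differentiate (12), using $\sigma_a=0$ and the equations defining $L^*$. This gives

$$
(\partial_a\eta_h)(\Delta)=h^TM(\Delta)z^*_a+h^T\mathcal B(\Delta)w+r^TM(\Delta)w.
$$

Define linear maps $X_jw=-z^*_a$ and $Y_jh=h''-r$. We have proved

$$
h^T\mathcal B(\Delta)w=h^TM(\Delta)X_jw+(Y_jh)^TM(\Delta)w\qquad(h\in E_j,\ w\in Z_{j-1},\ \Delta\in L^*). \tag{15}
$$

*Step 6: combining the steps.* Choose a hyperplane $E^+$ of $E$ on which $M_0$ is positive definite. Put

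$$
\mathcal N_j=E_j\cap Z_{j-1}\cap E^+,\qquad 1\le j\le t.
$$

These spaces are mutually orthogonal for $M_0$, so their sum $\mathcal N$ is direct. By (14) they are also mutually orthogonal for every $M(\Delta)$ with $\Delta\in L^*$. Since $\dim\mathcal N_j\ge\dim E_j-\dim E_{j-1}-1$, the codimension of $\mathcal N$ in $\mathbb R^N$ is at most $s+2$. Let $\Pi_j:\mathcal N\to\mathcal N_j$ be the projections.

Let $\mathcal N_i'$ consist of the $h\in\mathcal N_i$ such that $X_ih\in\mathcal N$ and $Y_jh\in\mathcal N$ for all $j\ge i$. The sum $\mathcal N'$ of these spaces has codimension at most

$$
(s+2)+s(s+1)(s+2)\le(s+2)^3.
$$

For $h\in\mathcal N_i'$ define

$$
\Gamma h=\sum_{j<i}\Pi_jX_ih+\tfrac12\Pi_i(X_i+Y_i)h+\sum_{j>i}\Pi_jY_jh,
$$

and extend $\Gamma$ linearly to $\mathbb R^N$. For $h\in\mathcal N_i'$ and $w\in\mathcal N_j'$ with $i<j$, equation (15) and orthogonality give

$$
h^T\mathcal B(\Delta)w=h^TM(\Delta)\Gamma w+(\Gamma h)^TM(\Delta)w.
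$$

For $i=j$, the same equation follows by averaging (15) with its version in which $h$ and $w$ are exchanged.

Thus the symmetric matrix $\mathcal R(\Delta)=\mathcal B(\Delta)-\Gamma^TM(\Delta)-M(\Delta)\Gamma$ vanishes as a form on $\mathcal N'$. Let the columns of $Q$ be an orthonormal basis of $\mathcal N'^{\perp}$. Then (6) holds with $\Psi(\Delta)=(I-\tfrac12QQ^T)\mathcal R(\Delta)Q$. ∎
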